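\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pfa}{P_{\mathrm{fa}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\begin{frontmatter}

\title{The Energy Needed to Detect a Hydroacoustic Chirp under Unknown Time-Varying Doppler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matched filter detects a known pulse at an energy that does not grow with the pulse duration. Motion of the source or the target removes this advantage. This paper determines the cost of unknown motion, up to a constant factor, for a smooth frequency-modulated pulse received over one path in white Gaussian noise. The acceleration along the path is bounded but otherwise arbitrary. If the pulse spans $n$ coherence intervals, the energy that is necessary and sufficient for reliable detection under the worst motion is of order $n/\sqrt{\log n\,\log\log n}$ as $n\to\infty$. A detector of polynomial complexity attains this order. The same arguments settle the order of the minimax threshold in the ``trail in a maze'' problem of Arias-Castro, Cand\`es, Helgason and Zeitouni, for oriented paths in the planar lattice with Gaussian noise. That threshold is $1/\sqrt{\log n\,\log\log n}$, strictly between the earlier upper and lower bounds.
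\end{abstract}

\end{frontmatter}

\section{Introduction}

Active sonar, acoustic ranging and underwater communication all begin by deciding whether a pulse is present. The pulse is often a long chirp, and the decision is made by correlation. In \cite{Diamant}, the receiver operating characteristic of the normalized matched filter (NMF) is evaluated for such pulses, assuming that they arrive undistorted. At low signal-to-noise ratio the accompanying sea experiment falls somewhat short of the prediction, and the loss is attributed to Doppler and unresolved multipath. This paper asks how much loss unknown Doppler must cause, whatever the receiver.

A constant velocity or a constant acceleration can be handled by a bank of filters. When the acceleration varies freely, the demodulated pulse is a line that wanders in the time-frequency plane. In \cite{Streit}, such lines are tracked with a hidden Markov model. In \cite{CMP} and \cite{CCH}, they are detected by chaining short chirps. In \cite{Koul}, a time-varying multipath background is tracked, while the delay and Doppler of the target are taken as known.

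The limits of such searches have been studied in a lattice model, where an unknown oriented path of length $n$ raises the mean of a Gaussian field by $\mu$. In \cite{ACHZ}, minimax detection is shown to be possible for $\mu\gg1/\sqrt{\log n}$ and impossible for $\mu\ll1/(\log n\sqrt{\log\log n})$. The second bound uses the unpredictable paths of \cite{BPP,HM}. In \cite{CZ}, the first bound is extended to an unknown starting point by iterating a quadratic statistic, following ideas from directed polymers \cite{Lacoin}. To our knowledge, the gap between these bounds has remained open.

We find the exact order of the threshold in both the physical model and the lattice model. For a smooth sweep, one path, bounded acceleration and white Gaussian noise, the required energy is of order $n/\sqrt{\log n\log\log n}$ (Theorem~\ref{t:main}). For the lattice, the required mean is of order $1/\sqrt{\log n\log\log n}$ (Theorem~\ref{t:maze}).

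The detector takes the iterated quadratic statistic from \cite{CZ}. It gains the factor $\log\log n$ by working on a stretch where the slope of the frequency track is almost maximal, because there the track is unusually straight at many scales. Almost maximal slopes are a known tool in differentiability theory \cite{Preiss}. For the converse, we construct a random track whose slope is a martingale across scales, with steps that shrink near a slowly receding boundary. The main work is to bound the exponential moment of the overlap of two such tracks.

Section~\ref{s:model} gives the model and the main theorem. Section~\ref{s:analysis} describes the detector and bounds its error probabilities. Section~\ref{s:perf} proves the converse and treats the lattice, and Section~\ref{s:conc} concludes. The overlap bound is proved in the appendix. Table~\ref{l:notation} lists the main symbols.

\begin{table}[ht]
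\begin{tabular}{ll}
\hline\hline
Notation & Explanation\\
\hline
$s(t)$, $T$, $\omega_0$ & pulse, observation time, nominal angular frequency\\
$\tau(t)$, $a$ & delay, and bound on its second derivative\\
$n=T\sqrt{\omega_0a}$ & number of coherence intervals\\
$\En$ & received energy relative to the noise level\\
$\varphi$, $f=\varphi'$ & phase and frequency after demodulation\\
$L$ & $\lfloor\log_2n\rfloor$\\
$\Pfa$, $P_D$ & probabilities of false alarm and of detection\\
$c$, $C$ & positive constants that may change from line to line\\
\hline
\end{tabular}
\caption{Main symbols.}
\label{l:notation}
\end{table}

\section{System Model}\label{s:model}

The receiver observes a complex signal on $0\le t\le T$ and tests
\begin{equation}
\begin{aligned}
H_0&:\ dY=dW,\\
H_1&:\ dY=\sqrt{\En/T}\,e^{i\varphi_0}s\big(t-\tau(t)\big)\,dt+dW.
\end{aligned}
\label{e:hypo}
\end{equation}
The real and imaginary parts of $W$ are independent standard Brownian motions. The pulse $s=e^{i\Phi}$ is known. For a fixed $\kappa\ge1$, its phase satisfies
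\begin{equation}
\omega_0/\kappa\le\Phi'\le\kappa\omega_0,\qquad T|\Phi''|+T^2|\Phi'''|\le\kappa\omega_0\qquad\text{on }[-T,2T].
\label{e:pulse}
\end{equation}
This covers tones, and linear and hyperbolic sweeps of moderate relative bandwidth. The phase $\varphi_0$ is unknown. The delay is also unknown, and is called \emph{admissible} if $\tau'$ is Lipschitz and
\begin{equation}
|\tau''|\le a,\qquad|\tau'|\le aT,\qquad|\tau|\le aT^2.
\label{e:delay}
\end{equation}
We assume $aT\le1$. The last two bounds in (\ref{e:delay}) follow from the first when $\tau(0)=\tau'(0)=0$.

The acceleration can change the phase by about one radian in a time $(\omega_0a)^{-1/2}$. We therefore put
\[
n=T\sqrt{\omega_0a},\qquad \En_n=\frac{n}{\sqrt{\log n\,\log\log n}}.
\]
Throughout, $P_D$ is the infimum of the detection probability over $\varphi_0$ and all admissible $\tau$.

\begin{theorem}\label{t:main}
In the model (\ref{e:hypo})--(\ref{e:delay}) there are constants $C$ and $n_0$, depending only on $\kappa$, with the following properties.
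\begin{enumerate}
\item[(i)] There is a detector for which $\Pfa\to0$ and $P_D\to1$ as $n\to\infty$, whenever $\En\ge C\En_n$. It does not use the value of $\En$. The number of its correlations and arithmetic operations is polynomial in $n$.
\item[(ii)] For $n\ge n_0$, every detector satisfies $P_D\le\Pfa+C\En/\En_n$. This remains true if $\En$ is known and $\tau(0)=\tau'(0)=0$.
\end{enumerate}
\end{theorem}

We first remove the sweep. Multiply the data by $\overline{s(t)}$ and take $T/n'$ as the unit of time, for an integer $n'$. After rescaling, $H_1$ becomes
\begin{equation}
dY=\mu e^{i\varphi(t)}dt+dW,\qquad0\le t\le n',\qquad\mu^2n'=\En.
\label{e:norm}
\end{equation}

\begin{lemma}\label{l:red}
(a) For $n'=\lceil\sqrt{5\kappa}\,n\rceil$, every admissible delay gives $|\varphi''|\le1$ and $|\varphi'|\le n'$.

(b) For $n'=\lfloor cn\rfloor$ with $c=c(\kappa)$ small, every $\varphi$ with $\varphi'(0)=0$ and $|\varphi''|\le20$ arises from some $\varphi_0$ and an admissible delay with $\tau(0)=\tau'(0)=0$.
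\end{lemma}

\begin{proof}
In the original time unit,
\begin{align*}
\varphi&=\varphi_0+\Phi(t-\tau)-\Phi(t),\\
\varphi'&=\Phi'(t-\tau)(1-\tau')-\Phi'(t),\\
\varphi''&=\Phi''(t-\tau)(1-\tau')^2-\Phi''(t)-\Phi'(t-\tau)\tau''.
\end{align*}
Hence $|\varphi'|\le2\kappa\omega_0aT$ and $|\varphi''|\le5\kappa\omega_0a$, which gives (a).

In (b) we have $|\varphi''|\le\epsilon\omega_0a$ with $\epsilon=20c^2$. Put $\varphi_0=\varphi(0)$ and solve the three equations in turn for $\tau$, $\tau'$ and $\tau''$. By (\ref{e:pulse}), they give $|\tau|\le C\epsilon aT^2$, $|\tau'|\le C\epsilon aT$ and $|\tau''|\le C\epsilon a$. They also give $\tau(0)=\tau'(0)=0$. It remains to take $c$ small.
\end{proof}

In both cases $\En_{n'}$ is within a constant factor of $\En_n$. From now on we work with (\ref{e:norm}), write $n$ for $n'$, and assume that $n$ is large. All further constants are absolute.

\section{Probability Distribution Analysis}\label{s:analysis}

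This section proves Theorem~\ref{t:main}(i). The frequency $f=\varphi'$ is $1$-Lipschitz and satisfies $|f|\le n$.

\subsection{The Detector}

A \emph{candidate} is a pair $(I,\beta)$. Here $I$ is a dyadic subinterval of $[0,2^L]$ with $|I|\ge2^{L/2}$, and $\beta\in[-1,1]$ is a multiple of $1/n$. There are at most $Cn^2$ candidates. For each one, compute the \emph{atoms}
\[
X(k,m)=\frac12\left|\int_k^{k+1}e^{-i\beta t^2/2-2\pi imt}\,dY\right|^2-1
\]
for integers $k,m$ with $[k,k+1]\subset I$ and $-2^{L+3}\le m<2^{L+3}$. Let $g(t)=f(t)-\beta t$. We use only three properties of the atoms of a candidate.
\begin{enumerate}
\item[(A1)] They are independent, and each is a polynomial of degree at most two in the Gaussian noise.
\item[(A2)] Under $H_0$ they have mean zero and variance one.
\item[(A3)] Under $H_1$ their means are nonnegative. Moreover, there is a \emph{trail} of atoms $(k,m_k)$ with means at least $\sigma$, where $|m_k-g(t_k)/\nu|\le1$ for some $t_k\in[k,k+1]$ and a fixed $\nu\ge1$.
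\end{enumerate}

The first two hold because the correlating functions are orthonormal. For the third, the mean of an atom is half the squared modulus of its noise-free integral. Take $t_k=k+\frac12$ and $\nu=2\pi$, and let $m_k$ be the integer nearest to $g(t_k)/\nu$. At time $t_k+u$, the phase of the integrand is within $u^2$ of an affine function whose slope is at most $\pi$ in modulus. The integral therefore has modulus at least $\mu(2/\pi-1/12)\ge\mu/2$. Thus (A3) holds with $\sigma=\mu^2/8$.

Next we group the atoms into boxes. Let $L'$ be the power of two in $[L,2L)$. For $1\le j\le L/4$, put
\[
\theta_j=2^{\lceil\log_2j\rceil}/L',\qquad\text{so that}\qquad\frac{j}{2L}\le\theta_j\le\frac{2j}{L}.
\]
A \emph{column} of depth $j$ is a dyadic subinterval of $I$ of length $2^{-j}|I|$. We cut it into \emph{boxes}, each covering $h_j=2^{-j}|I|\theta_j$ consecutive values of $m$. The \emph{row} of a box is $\lfloor m/h_j\rfloor$. The $h_j$ are non-increasing powers of two, all at least one, so the partitions are nested. A box of depth $j$ contains $N_j=4^{-j}|I|^2\theta_j$ atoms.

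Let $\Lambda=2^K$ be the largest power of two not exceeding $(\log L)/100$. Define
\[
j_k=\left\lfloor\tfrac14L^{(1+2^{-k})/2}\right\rfloor,\qquad R_k=\{i:\ j_{k+1}<i\le j_k/2\},\qquad G_k=\sum_{i\in R_k}\frac1{\theta_i}.
\]
For $k<K$ we have $\log(j_k/j_{k+1})=2^{-k-2}\log L+o(1)\ge25$. Therefore
\begin{equation}
G_k\ge c\,2^{-k}L\log L.
\label{e:G}
\end{equation}

At stage $k$, each box $Q$ of depth $j_k$ receives a statistic $X_Q$. At stage $0$, this is the sum of the atoms of $Q$ divided by $\sqrt{N_{j_0}}$. Given stage $k$, put, for each box $B$ of depth $i\in R_k$,
\[
U_B=\frac{N_{j_k}}{N_i}\sum_{Q\ne Q'}X_QX_{Q'},
\]
where the sum runs over ordered pairs of boxes of depth $j_k$ inside $B$. For a box $Q$ of depth $j_{k+1}$, put
\begin{equation}
V_{i,Q}=\sqrt{\frac{N_i}{N_{j_{k+1}}}}\sum_{\substack{B\subset Q\\ \text{depth }i}}U_B,\qquad X_Q=\frac1{\sqrt{12G_k}}\sum_{i\in R_k}\frac{V_{i,Q}}{\sqrt{\theta_i}}.
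\label{e:stage}
\end{equation}

Finally, set
\[
C_0=110,\qquad p=(600C_0)^{-\Lambda},\qquad M=8\sqrt{C_0}/p,\qquad r=\lceil p\,2^{j_K}\rceil.
\]
A box of depth $j_K$ is \emph{marked} if $|X_Q|\ge M$. A \emph{chain} is a set of $r$ boxes of this depth, in distinct columns, whose rows in time order have total variation at most $C_02^{j_K}$. The detector decides $H_1$ if some candidate has a chain of marked boxes.

Such a chain can be found by dynamic programming over the last box and the number of boxes used. The total cost is thus polynomial in $n$. Since $1/p\le L^C$ and $j_K\ge\sqrt L/4-1$, we have $r/L\to\infty$.

\subsection{Probability of False Alarm}

Under $H_0$, the statistics of each stage are independent and centered. We show by induction that their variance is at most one. This holds at stage $0$.

The products $X_QX_{Q'}$ for distinct unordered pairs are orthogonal. Hence $E[U_B^2]\le2$ and $E[V_{i,Q}^2]\le2$. For $i<i'$, every product in $V_{i',Q}$ also occurs in $V_{i,Q}$, with its coefficient multiplied by $\sqrt{N_{i'}/N_i}\le2^{-(i'-i)/2}$. Therefore
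\[
0\le E[V_{i,Q}V_{i',Q}]\le2\cdot2^{-|i-i'|/2}.
\]
This covariance matrix has row sums below $12$. So (\ref{e:stage}) gives $E[X_Q^2]\le1$ at the next stage.

It follows that a given chain is marked with probability at most $M^{-2r}$. The columns of a chain can be chosen in at most $\binom{2^{j_K}}{r}\le(e/p)^r$ ways. Its first row can be chosen in at most $Cn$ ways, and its row increments in at most $2^r\binom{C_02^{j_K}+r}{r}\le(4eC_0/p)^r$ ways. Summing over chains and candidates,
\[
\Pfa\le Cn^3\left(\frac{4e^2C_0}{p^2M^2}\right)^r\le Cn^32^{-r}\longrightarrow0.
\]

\subsection{Probability of Detection}

\subsubsection{A Nearly Straight Stretch}

\begin{lemma}\label{l:flat}
For every $1$-Lipschitz $f$ there is a candidate with the following properties, for all $1\le j\le L/4$. The trail meets at most $C_02^j$ boxes of depth $j$. Any selection of these boxes from distinct columns has row variation at most $C_02^j$.
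\end{lemma}

\begin{proof}
Let $v(J)$ be the mean slope of $f$ on $J$. Among all dyadic subintervals of $[0,2^L]$, choose $I$ to maximize
\[
v(I)-\frac4L\log_2\frac{2^L}{|I|}.
\]
This quantity is at least $-1$ for the whole interval, and is below $-1$ when $|I|<2^{L/2}$. So a maximizer exists and has $|I|\ge2^{L/2}$.

Put $g_0(t)=f(t)-v(I)t$. By maximality, $g_0$ increases by at most $4j|J|/L$ across any dyadic $J\subset I$ of length $2^{-j}|I|$. Let $J=[t_-,t_+]$ be such an interval, and let $t\in J$. Expand $[t_-,t]$ and $[t,t_+]$ into dyadic intervals of distinct lengths. Both $g_0(t)-g_0(t_-)$ and $g_0(t_+)-g_0(t)$ are then at most
\[
\sum_{l\ge1}4(j+l)2^{-l}|J|/L=4(j+2)|J|/L.
\]
The oscillation of $g_0$ on $J$ therefore satisfies
\[
\osc_Jg_0\le8(j+2)|J|/L-\big(g_0(t_+)-g_0(t_-)\big).
\]
The increments of $g_0$ over the columns sum to zero. Choose $\beta$ within $1/n$ of $v(I)$. Then
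\[
\sum_J\osc_Jg\le8(j+2)|I|/L+1\le50\cdot2^jh_j.
\]
In column $J$ the trail meets at most $(\osc_Jg)/h_j+4$ boxes. The row variation of a selection is at most $2\sum_J(\osc_Jg)/h_j+4\cdot2^j$. Both claims follow.
\end{proof}

\subsubsection{Growth of the Mean}

Fix the candidate of Lemma~\ref{l:flat}. Suppose that (A3) holds with
\begin{equation}
\sigma=\Gamma/\sqrt{L\log L},
\label{e:sigma}
\end{equation}
where $\Gamma$ is a large constant. This is the case when $\En\ge C\En_n$ with $C$ large.

Each $X_Q$ is a multilinear polynomial in the atoms, with nonnegative coefficients. Let $x_Q$ be its value when the atoms equal $\sigma$ on the trail and zero elsewhere. By (A1) and (A3), $E[X_Q]\ge x_Q$. For a column $J$ of depth $j_k$, put
\[
S(J)=\sqrt{\theta_{j_k}}\sum_{Q\text{ in }J}x_Q.
\]
Let $\sigma_k$ be the average of $S(J)$ over these columns, and $\sigma_k^*$ its maximum. Then $\sigma_0=\sigma_0^*=\sigma$.

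For a box $B$ of depth $i\in R_k$, put $x_B=\sqrt{N_{j_k}/N_i}\sum_{Q\subset B}x_Q$. At the same values of the atoms, $U_B$ equals
\[
u_B=x_B^2-\frac{N_{j_k}}{N_i}\sum_{Q\subset B}x_Q^2.
\]
Within a column of depth $i$, the sum of $\sqrt{\theta_i}\,x_B$ is the average of $S(J)$ over its subcolumns. So the sum of $u_B$ within that column is at most $\sigma_k^{*2}/\theta_i$. At most $C_02^i$ of the $x_B$ are nonzero, and the Cauchy--Schwarz inequality gives
\[
2^{-i}\sum_Bu_B\ge\frac1{\theta_i}\left(\frac{\sigma_k^2}{C_0}-2^{i-j_k}\sigma_k^{*2}\right).
\]
By (\ref{e:stage}), a column $J$ of depth $j_{k+1}$ has
\[
S(J)=\frac1{\sqrt{12G_k}}\sum_{i\in R_k}2^{j_{k+1}-i}\sum_{\substack{B\text{ in }J\\ \text{depth }i}}u_B.
\]
Consequently,
\[
\sigma_{k+1}^*\le\sqrt{\frac{G_k}{12}}\,\sigma_k^{*2},\qquad
\sigma_{k+1}\ge\sqrt{\frac{G_k}{12}}\left(\frac{\sigma_k^2}{C_0}-2^{-j_k/2}\sigma_k^{*2}\right).
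\]
The number $(2C_0)^{2\Lambda}\le L^C$ is negligible compared with $2^{j_k/2}$. Induction on $k$ thus yields
\begin{equation}
\frac{\sigma_k^*}{\sigma_k}\le(2C_0)^{2^k-1},\qquad\sigma_{k+1}\ge\sqrt{\frac{G_k}{12}}\,\frac{\sigma_k^2}{2C_0}.
\label{e:rec}
\end{equation}
By (\ref{e:G}), for a small constant $c$ the numbers $z_k=c\,2^{-(k+1)/2}\sqrt{L\log L}\,\sigma_k$ satisfy $z_{k+1}\ge z_k^2$. Since $L\le e^{200\Lambda}$,
\[
\sigma_K\ge z_0^\Lambda/L\ge(c'\Gamma)^\Lambda
\]
for another constant $c'>0$. We fix $\Gamma$ so that this is at least $4C_0M$.

At depth $j_K$, the boxes with $\sqrt{\theta_{j_K}}\,x_Q\ge\sigma_K/(2C_0)$ carry at least half of $\sum_JS(J)$, by Lemma~\ref{l:flat}. By (\ref{e:rec}), they occupy at least $(2C_0)^{-\Lambda}2^{j_K}$ columns. Select one such box in each of these columns. Every selected box has $E[X_Q]\ge2M$.

A polynomial $X$ of degree $d$ in Gaussian variables satisfies $E[X^4]\le9^dE[X^2]^2$ \cite[Theorem 5.10]{Janson}. Here $d\le2\Lambda$. By the Paley--Zygmund inequality, each selected box is marked with probability at least $\frac9{16}81^{-\Lambda}\ge144^{-\Lambda}$. These events are independent, and their expected number is at least $2p\,2^{j_K}$. By Chebyshev's inequality, at least $r$ of them occur with probability $1-O(1/r)$. Any $r$ selected boxes form a chain, by Lemma~\ref{l:flat}. The estimate is uniform in $f$, and Theorem~\ref{t:main}(i) follows.\qed

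\section{Performance Evaluation}\label{s:perf}

We now compare the detector with all others. The comparison rests on the following result, which is proved in \ref{s:app}.

\begin{proposition}\label{p:overlap}
For each $L\ge2$ there is a random function $F$ on $[0,2^L]$ with $F(0)=0$ and Lipschitz constant at most $2L$, such that two independent copies satisfy
\[
E\exp\left(\lambda\int_0^{2^L}\frac{dt}{1+(F-\tilde F)^2}\right)\le1+C\lambda\log L\qquad\text{for }0\le\lambda\le\frac{c}{\log L}.
\]
\end{proposition}

Put $f(t)=F(t/(2L))$ for $0\le t\le n$. This function is $1$-Lipschitz. Let
\[
\Omega=\sum_{k=0}^n\frac1{1+(f(k)-\tilde f(k))^2}.
\]
The sum is at most $CL$ times the integral in Proposition~\ref{p:overlap}. Hence
\begin{equation}
E\,e^{\xi\Omega}\le1+C\xi L\log L\qquad\text{for }0\le\xi\le\frac{c}{L\log L}.
\label{e:omega}
\end{equation}

\subsection{A Bound for Every Detector}

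To prove Theorem~\ref{t:main}(ii), we make the phase random and bound the second moment of the likelihood ratio, as in \cite{Ingster}.

Let $\varepsilon_0,\dots,\varepsilon_n$ be independent uniform signs, independent of $f$, and let $\chi(u)=3u^2-2u^3$. Define a continuous phase $\vartheta$ by $e^{i\vartheta(0)}=\varepsilon_0$ and
\[
\vartheta(k+u)=\vartheta(k)+\pi\chi(u)\ind\{\varepsilon_{k+1}\ne\varepsilon_k\},\qquad0\le u\le1.
\]
As in the decomposition of phase modulation in \cite{Laurent}, the resulting signal is linear in the signs:
\[
e^{i\vartheta(k+u)}=\varepsilon_k\frac{1+e^{i\pi\chi(u)}}2+\varepsilon_{k+1}\frac{1-e^{i\pi\chi(u)}}2.
\]
Take $\varphi(t)=\vartheta(t)+\int_0^tf$. Then $\varphi'(0)=0$ and $|\varphi''|\le6\pi+1<20$, so Lemma~\ref{l:red}(b) applies.

Let $\ell$ be the likelihood ratio of this mixture with respect to $H_0$. With tildes denoting an independent copy,
\[
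E_{H_0}[\ell^2]=E\exp\left(\mu^2\,\mathrm{Re}\int_0^ne^{i(\varphi-\tilde\varphi)}dt\right)
=E\exp\Big(\mu^2\sum_{|k-l|\le1}A_{kl}\,\varepsilon_k\tilde\varepsilon_l\Big).
\]
The coefficient $A_{kl}$ depends only on $f$ and $\tilde f$. It is the real part of an integral over $[k-1,k+1]\cap[0,n]$. The integrand is $e^{i(f(k)-\tilde f(k))t}$ times a function whose modulus and total variation are at most $C$. Integration by parts gives
\[
|A_{kl}|\le\frac{C}{1+|f(k)-\tilde f(k)|}.
\]
Average over the $\varepsilon_k$, using $\cosh x\le e^{x^2/2}$. If $\mu^4L\log L\le c$, then (\ref{e:omega}) gives
\[
E_{H_0}[\ell^2]\le E\,e^{C\mu^4\Omega}\le1+C\mu^4L\log L.
\]
The worst-case detection probability is at most its average over the mixture. Therefore
\[
P_D-\Pfa\le\tfrac12\sqrt{E_{H_0}[\ell^2]-1}\le C\mu^2\sqrt{L\log L}\le C\En/\En_n.
\]
If $\mu^4L\log L>c$, the final bound is trivial for $C$ large. This completes the proof of Theorem~\ref{t:main}.\qed

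\subsection{A Trail in a Lattice}

Let $Y(k,m)$, for $0\le k\le n$ and $0\le m\le2n$, be independent Gaussian variables of variance one. Under $H_0$ their means are zero. Under $H_1$ the mean is $\mu>0$ at the sites $(k,\gamma(k))$ of an unknown path, and zero elsewhere. The path has $0\le\gamma(0)\le n$ and increments in $\{0,1\}$. With $\gamma(0)=0$, this is the planar model of \cite{ACHZ} after a change of coordinates. Here $P_D$ is the minimum detection probability over paths.

\begin{theorem}\label{t:maze}
There is an absolute constant $C$ with the following properties. If $\mu\ge C/\sqrt{\log n\log\log n}$, a test of polynomial complexity has $\Pfa\to0$ and $P_D\to1$. For large $n$, every test satisfies
\[
P_D\le\Pfa+C\mu\sqrt{\log n\log\log n},
\]
even when $\gamma(0)=0$ is known.
\end{theorem}

\begin{proof}
Use the atoms $X(k,m)=Y(k,m+\lfloor\beta k\rfloor)$, filling unobserved sites with simulated noise. Let $f$ interpolate $\gamma$ linearly. Then (A1)--(A3) hold with $t_k=k$, $\nu=1$ and $\sigma=\mu$. The first claim follows from Section~\ref{s:analysis}, which needs only the trail strength (\ref{e:sigma}).

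For the second claim, take the random $f$ of (\ref{e:omega}) and put $\gamma(k)=\lfloor(k+f(k))/2\rfloor$. This path starts at zero and has increments in $\{0,1\}$. Two copies can meet at time $k$ only if $|f(k)-\tilde f(k)|\le2$. So they share at most $5\Omega$ sites, and $E_{H_0}[\ell^2]\le E\,e^{5\mu^2\Omega}$. The proof ends as in the previous subsection.
\end{proof}

\section{Conclusions}\label{s:conc}

This paper considered a smooth sweep received over one path with unknown bounded acceleration, in white Gaussian noise. The minimax detection energy was shown to be of order $n/\sqrt{\log n\log\log n}$. A longer pulse therefore lowers the energy needed per coherence interval, but only logarithmically, and no receiver improves on this order. The same proofs gave the order of the threshold for an oriented trail in the planar lattice. The results are asymptotic, and the constants in the detector are far too large for direct use at sea. Sharp constants, multipath and non-Gaussian noise are not treated.

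\appendix

\section{Exponential Moment of the Overlap}\label{s:app}

This appendix proves Proposition~\ref{p:overlap}.

\subsection*{Construction}

A dyadic interval $I\subset[0,2^L]$ of length $2^{L-j}$ has \emph{generation} $j$. Those of generation $L$ are \emph{leaves}. We assign a slope $v_I$ to each interval, starting with slope zero in generation $0$. Put
\[
y_I=L+j-v_I^2/L,\qquad\eta_I=\sqrt{y_I}\,Z_I/10,
\]
where the $Z_I$ are independent and uniform on $[-1,1]$. The left and right children of $I$ receive the slopes $v_I+\eta_I$ and $v_I-\eta_I$.

Call a slope \emph{allowed} if $y\ge1$. Then $|v|\le\sqrt2L$ and $y\le2L$. A child has
\begin{equation}
y'=y+1-\eta^2/L\mp2v\eta/L,\qquad\eta^2/L\le0.02,\qquad|2v\eta/L|\le0.3\sqrt y.
\label{e:y}
\end{equation}
It follows that $y'\ge1$, that $0.7y\le y'\le3y$, and that $|\sqrt{y'}-\sqrt y|\le1$. In particular, all slopes in the construction are allowed. Let $F$ be continuous, with $F(0)=0$ and slope $v_I$ on each leaf $I$. Its mean slope on every interval $I$ is then $v_I$.

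For two copies and a real offset $h$, put $D=F-\tilde F-h$ and
\[
\Delta_I=v_I-\tilde v_I,\qquad\delta_I=\sqrt{y_I+\tilde y_I},\qquad\rho_I=\delta_I+|\Delta_I|.
\]
From a parent to a child, $\delta$ changes by at most $2$ and $\Delta$ by at most $\delta$. Since $\delta\ge1$, a descendant $J$ that lies $i$ generations below $I$ satisfies
\begin{equation}
\frac{\delta_I}{2i+1}\le\delta_J\le(2i+1)\delta_I,\qquad|\Delta_J-\Delta_I|\le i^2\delta_I.
\label{e:desc}
\end{equation}
Let $t\in I$ lie at distance $r$ from an endpoint $t_0$ of $I$. Expand the segment between them into dyadic intervals of distinct lengths, giving a subinterval of a leaf the slope of that leaf. Then (\ref{e:desc}) yields
\begin{equation}
|D(t)-D(t_0)-\Delta_I(t-t_0)|\le\sum_{i:\,2^{-i}|I|\le r}i^2\delta_I2^{-i}|I|\le C\delta_I\,r^{7/8}|I|^{1/8}.
\label{e:dev}
\end{equation}

\subsection*{Generations with Nearly Equal Slopes}

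Along a fixed descending sequence of intervals, $(v,\tilde v)$ is a Markov chain. Its law does not depend on the sequence, because the $Z_I$ are symmetric. We index the chain by generation.

\begin{lemma}\label{l:green}
From any allowed slopes in any generation, and for $R\ge1$,
\[
\sum_jE\big[\delta_j^{-1}\ind\{|\Delta_j|\le R\delta_j\}\big]\le CR^2\log L.
\]
Consequently, $\sum_jE\big[\delta_j^{-1}(\delta_j/\rho_j)^5\big]\le C\log L$.
\end{lemma}

\begin{proof}
Primes denote the next state, and one-step expectations are conditional on the present state. Pairing $Z$ with $-Z$ in (\ref{e:y}) gives
\[
E\log\frac{y'}y\ge\frac12\log\left(\Big(1+\frac{0.98}y\Big)^2-\frac{0.09}y\right)\ge\frac1{4y}.
\]
Put $S=\delta^2$. Since $1\le y\le2L$ and $S\ge y$, summation gives
\begin{equation}
\sum_jE[1/S_j]\le C\log L.
\label{e:bessel}
\end{equation}

Fix a real $\alpha$, and put $N=|\Delta-\alpha\delta|$ and $\Psi(N,S)=N/(N+S)$. The first derivatives of $\Psi$ are $O(1/S)$, and its second derivatives are $O(1/S^2)$. Replacing $N'$ by $N''=|\Delta'-\alpha\delta|$ changes $\Psi(N',S')$ by at most $C|\alpha|/S$. The increments $N''-N$ and $S'-S$ are $O(\delta)$, while $S'\ge0.7S$ and $E[S'-S]=O(1)$. Taylor's formula gives
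\[
E\,\Psi(N',S')-\Psi(N,S)\ge\frac{S}{(N+S)^2}\,E[N''-N]-\frac{C(1+|\alpha|)}S.
\]
By convexity, $E[N''-N]\ge0$. If $N\le\delta/100$, then
\[
E[N''-N]\ge E|\eta-\tilde\eta|-2N\ge\frac{\delta}{30}-\frac{\delta}{50},
\]
so the first term on the right is at least $c/\delta$.

Sum over the generations, using $0\le\Psi\le1$ and (\ref{e:bessel}). The last generation adds at most one, and we obtain
\[
\sum_jE\big[\delta_j^{-1}\ind\{|\Delta_j/\delta_j-\alpha|\le1/100\}\big]\le C(1+|\alpha|)\log L.
\]
Covering $[-R,R]$ with $O(R)$ such intervals proves the first claim. The second follows by summing the first over $R=2^l$, with weights $C2^{-5l}$.
\end{proof}

\subsection*{Reduction to a Recursion}

For an interval $I$, let $x_I$ and $z_I=x_I+\Delta_I$ be the values of $D$ at its left and right endpoints, divided by $|I|$. Give a leaf the weight
\[
w(x,\Delta)=\begin{cases}|\Delta|^{-1}\ind\{0\text{ lies between }x\text{ and }x+\Delta\},&|\Delta|>1,\\ \ind\{|x|\le1\},&|\Delta|\le1.\end{cases}
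\]
Call the leaf \emph{active} if $w>0$. We have $w\le1$ and $\int w\,dx\le2$. Also,
\[
\int_0^1\frac{dt}{1+(x+\Delta t)^2}\le C\int_{\mathbb R}\frac{w(x-h,\Delta)}{\pi(1+h^2)}\,dh.
\]
For $|\Delta|>1$ this is a change of variable. For $|\Delta|\le1$ both sides are comparable to $1/(1+x^2)$. By Jensen's inequality and a change of $\lambda$ by a constant factor, it suffices to bound $E\exp(\lambda\sum w)$ uniformly in $h$.

The \emph{state} of $I$ is $(v_I,\tilde v_I,x_I)$. For every state with allowed slopes, define
\[
u_I=E\Big[\exp\Big(\lambda\sum_{\text{leaves in }I}w\Big)\ \Big|\ \text{state of }I\Big]-1,\qquad m_I=\int_{\mathbb R}u_I\,dx_I.
\]
Denote the children of $I$ by $-$ and $+$. Their subtrees are independent given their states. Hence
\begin{equation}
u_I=E[u_-+u_++u_-u_+],\qquad m_I=E[m_-]+q_I,\qquad q_I=E\int u_-u_+\,dx_I.
\label{e:recu}
\end{equation}
The second identity uses $dx_\pm=2\,dx_I$ and the fact that the slopes of the two children have the same law.

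For $\lambda\le c/\log L$, we prove by induction from the leaves upward that
\begin{equation}
m_I\le5\lambda,\qquad u_I\le C\lambda\log L\le1.
\label{e:ind}
\end{equation}
The second bound in generation $0$ gives the proposition. For a leaf, $u\le2\lambda w\le2\lambda$ and $m\le4\lambda$. In the inductive step we use only $m\le5\lambda$ and $u\le1$ for later generations, so the constants do not accumulate.

\subsection*{Step 1: Averaging over Two Generations}

Let $P$ be the right child of the left child of an interval $J$, and suppose that $m\le5\lambda$ in the generation of $P$. We claim that
\begin{equation}
E[u_P\mid\text{state of }J]\le\frac{C\lambda}{\delta_J}\,\ind\Big\{\min_{1/4\le t\le1/2}|x_J+t\Delta_J|\le C\delta_J\Big\}.
\label{e:smooth}
\end{equation}
An active leaf contains a point where $|D|\le1$. Together with (\ref{e:dev}), this justifies the indicator.

Let $\eta_1$ and $\eta_2$ be the displacements at $J$ and at its left child. Then
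\[
v_P=v_J+\eta_1-\eta_2,\qquad x_P=4x_J+\Delta_J+(\eta_1+\eta_2)-(\tilde\eta_1+\tilde\eta_2).
\]
By symmetry, assume $y_J\ge\tilde y_J$, and condition on the second copy. The pair $(\eta_1-\eta_2,\ \eta_1+\eta_2)$ has density at most $C/y_J$, supported in a square of side $C\sqrt{y_J}$. Its first coordinate determines $v_P$, and its second translates $x_P$. For each allowed $v_P$, the integral of $u_P$ over the second coordinate is at most $5\lambda$. The expectation is thus at most $C\lambda/\sqrt{y_J}$, which proves (\ref{e:smooth}).

\subsection*{Step 2: Pointwise Bounds}

Let $I$ not be a leaf. Let $I=J_0\supset J_1\supset\dots\supset J_b$ be its leftmost descendants, ending with a leaf, and let $P_i$ be the sibling of $J_i$. Since $u\le1$ in later generations, (\ref{e:recu}) gives $u_I\le2E[u_-+u_+]$. For the same reason, $E[u_{J_{i-1}}]\le E[u_{J_i}+2u_{P_i}]$. Therefore
\begin{equation}
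E[u_-]\le E[u_{J_b}]+2\sum_{i=0}^{b-2}E[u_{P_{i+2}}].
\label{e:whitney}
\end{equation}
Term $i$ is bounded by (\ref{e:smooth}) with $J=J_i$, for which $x_{J_i}=2^ix_I$. The right child is treated in the same way by reflection, with $z_I$ in place of $x_I$. We draw two conclusions.

First we bound $u_I$ uniformly. If $2^i|x_I|\le1$, the indicator in (\ref{e:smooth}) forces $|\Delta_{J_i}|\le C\delta_{J_i}$. By Lemma~\ref{l:green}, these terms total at most $C\lambda\log L$. If $2^i|x_I|>1$, the indicator forces $2^i|x_I|\le CL$. There are at most $C\log L$ such terms, each at most $C\lambda$. The leaf adds at most $2\lambda$. This proves the second bound in (\ref{e:ind}).

Second, we claim that
\begin{equation}
u_I\le\frac{C\lambda}{\delta_I}\left[\Big(\frac{\rho_I}{|x_I|}\Big)^{1/8}+\Big(\frac{\rho_I}{|z_I|}\Big)^{1/8}\right].
\label{e:env}
\end{equation}
By (\ref{e:desc}), term $i$ of (\ref{e:whitney}) is at most
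\[
\frac{C\lambda(i+1)}{\delta_I}\ind\{2^i|x_I|\le C(i+1)^2\rho_I\}\le\frac{C\lambda}{\delta_I}(i+1)^{5/4}2^{-i/8}\Big(\frac{\rho_I}{|x_I|}\Big)^{1/8},
\]
and this is summable over $i$. For the leaf, note that $w\le|x|^{-1/8}|\Delta|^{-7/8}$. Given its parent, $\Delta_{J_b}$ has density at most $C/\delta_{J_{b-1}}\le Cb/\delta_I$. Hence
\[
E[u_{J_b}]\le C\lambda\,(2^b|x_I|)^{-1/8}(b/\delta_I)^{7/8}\le\frac{C\lambda}{\delta_I}\Big(\frac{\rho_I}{|x_I|}\Big)^{1/8}.
\]
This proves (\ref{e:env}).

\subsection*{Step 3: The Quadratic Term}

If the children of $I$ are leaves, then $q_I\le8\lambda^2$. Otherwise, fix the slopes of the children and omit the subscript $I$ from $\delta$, $\Delta$ and $\rho$. Let $t_0$ be the midpoint of $I$.

The product $u_-u_+$ vanishes unless, for some choice of the remaining variables, both children contain an active leaf. In each of these two leaves choose a point. Take a zero of $D$ if the slope difference on the leaf exceeds one in modulus, and take the midpoint of the leaf otherwise. The resulting points $t_-\le t_0\le t_+$ satisfy $|D(t_\pm)|\le3|t_\pm-t_0|$.

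Let $r=\max_\pm|t_\pm-t_0|$. Applying (\ref{e:dev}) to each child, and using (\ref{e:desc}),
\[
|D(t_0)+\Delta(t_\pm-t_0)|\le C\delta\,r^{7/8}|I|^{1/8}.
\]
Subtraction shows that $|\Delta|r$ obeys a bound of the same form, and then so does $|D(t_0)|$. If $r>0$, the first of these bounds and $r\le|I|$ give $(r/|I|)^{1/8}\le C\delta/\rho$. The second then gives
\[
|D(t_0)|/|I|\le C\delta(\delta/\rho)^7.
\]
This also holds if $r=0$. So $u_-u_+$ is supported on an interval of values of $x_I$ of length $d\le C\delta(\delta/\rho)^7$.

Each of $x_\pm$ and $z_\pm$ equals $2x_I$ plus a constant. The integral of $|x|^{-1/4}$ over any interval of length $d$ is at most $Cd^{3/4}$. Applying (\ref{e:env}) to the children and using the Cauchy--Schwarz inequality, we obtain
\[
q_I\le C\lambda^2\delta^{-2}\rho^{1/4}d^{3/4}\le C\lambda^2\delta^{-1}(\delta/\rho)^5.
\]

Finally, iterate the identity for $m_I$ in (\ref{e:recu}) down to the leaves. By Lemma~\ref{l:green},
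\[
m_I\le4\lambda+8\lambda^2+C\lambda^2\sum_jE\big[\delta_j^{-1}(\delta_j/\rho_j)^5\big]\le4\lambda+C\lambda^2\log L\le5\lambda,
\]
provided that $\lambda\le c/\log L$ with $c$ small. This completes the induction and proves Proposition~\ref{p:overlap}.\qed

\end{document}
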